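# What the first detection of an epidemic can and cannot reveal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trapman and Bootsma showed that the number of infectives at the first detection of an SIR epidemic in a large population is geometric, and so reveals only one parameter. They proposed to supplement it with the time since introduction or with the number of recovered individuals. We examine how far these supplements go. The setting is the branching approximation with constant infection and detection rates $\lambda$ and $\delta$, an unspecified infectious period $L$, and only detected outbreaks on record.

The time is insufficient for a dense set of models. For these data, a Markovian epidemic with $(\lambda+\delta)\mathbb EL\le1$ has exact imitations with every larger reproduction number. The number of recovered individuals determines the model, up to the unit of time, if $(\lambda+\delta)\mathbb EL\ge1$. This threshold is sharp, since every Markovian model below it has a continuum of imitations. Strictly above it we find the exact local minimax exponents for estimating $\delta/\lambda$ and, in supercritical models, the probability of a major outbreak. The two supplements together always determine the model.

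## 1 Introduction

### 1.1 Epidemiological motivation

An outbreak on a farm or in a hospital ward runs undisturbed only until somebody notices it. Then the herd is culled or the patients are isolated. Outbreaks that end unnoticed leave no record. Knowledge of the uncontrolled spread must therefore come from snapshots taken at the first detection.

Trapman and Bootsma [1] proved that, in a large population, the number of infectives in such a snapshot is geometric for every distribution of the infectious period. They concluded that further data are needed to estimate the reproduction number and the growth rate. In their Section 5.1 they suggested two sources. Contact tracing can date the introduction, and serology can count the individuals who have already recovered. We ask what these sources achieve when the infectious period is left unspecified, as it is in their theorem.

### 1.2 The process and the results

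An outbreak starts with one newly infected individual. Infectious periods are independent copies of $L$. While infectious, an individual infects others at rate $\lambda$ and is detected at rate $\delta$. Let $D$ be the time of the first detection, and let $I$ and $R$ be the numbers of infectious and recovered individuals at that time. All data are conditioned on $D<\infty$. Put
$$R_0=\lambda\,\mathbb EL,\qquad m=(\lambda+\delta)\,\mathbb EL .$$

The law of $(I,D)$ fails to determine $\delta$ and $R_0$ for a dense set of models (Theorem 1). If $L$ is exponential and $m\le1$, this law is compatible with every reproduction number in $[R_0,\infty)$ (Theorem 4). Adding the dated genealogy of the $I$ infectives does not help.

The law of $(I,R)$ determines the model, up to the unit of time, whenever $m\ge1$ (Theorem 2). For exponential $L$ and $m<1$ it does not, and we find all models with the same law (Theorem 4).

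If $m>1$ and $(I,R)$ is recorded in $n$ outbreaks, the best locally uniform error for $\delta/\lambda$ is a power of $n$, up to an arbitrarily small change of exponent. The exponent is half a harmonic measure and can be less than $1/2$. When $R_0>1$, the same holds for the probability of a major outbreak. If $m\le1$, no polynomial rate for $\delta/\lambda$ is possible (Theorem 3).

### 1.3 Earlier work

The geometric law goes back to results on processor sharing by Kitaev [2] and by Kella, Zwart and Boxma [3]. The closest work to ours is that of Lambert and Trapman [4]. They described the whole tree stopped at $D$ and expressed the law of $(I,D)$ through scale functions. Formula (2) below is theirs for $z=1$, and for general $z$ it is implicit in their decomposition. Our subject is the inverse problem.

At a fixed time, the law of the genealogy of the living individuals determines a scale function, and with it $\lambda$ and $L$ [5]. Theorem 1 shows that this can fail at the first detection. Likelihoods for sequentially sampled trees are given in [6]. Indistinguishable birth and death processes are known for time-dependent rates [7], and counts of hidden births can restore identifiability there [8]. Our examples are homogeneous in time.

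Power laws are a familiar feature of analytic continuation [9, 10], and they have been used to obtain minimax rates [11, 12]. An additional difficulty here is that the data give a Laplace transform only after a change of variable that depends on the unknown $\delta$.

### 1.4 Outline

Section 2 derives the joint law of $(I,R,D)$. Sections 3 and 4 treat the two sources of information, and Section 5 treats rates of estimation. Section 6 contains the constructions for exponential infectious periods. We end with applications and open questions.

## 2 Definitions and notation

### 2.1 Models

A model is a triple $\theta=(\lambda,\delta,L)$ with $\lambda,\delta>0$ and $0<L<\infty$ almost surely. Models converge if the rates converge and $L$ converges in distribution. A hat denotes a Laplace transform and $*$ denotes convolution on $[0,\infty)$. We write
$$c=\lambda+\delta,\qquad S(t)=\mathbb P(L>t),\qquad \psi=\hat S,\qquad \beta(y)=\mathbb Ee^{-yL}=1-y\psi(y).$$
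Quantities belonging to a second model $\tilde\theta$ carry a tilde. The constant $C$ may change from line to line.

Two models are *time-equivalent* if they give the same law to $(I,D)$ given $D<\infty$. They are *count-equivalent* if this holds for $(I,R)$.

We use Landau's theorem [15, Ch. II]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity.

### 2.2 The joint distribution at the first detection

For $0\le z\le1$ define $W_z$ and $H_z$ by
$$W_z'=cW_z-\lambda z\,W_z*dL,\qquad W_z(0)=1,\qquad H_z=\lambda\,\frac{W_z*S}{W_z},\tag{1}$$
where $dL$ is the law of $L$. Then
$$\mathbb E[z^R;\,I=k,\ D\le t]=\frac\delta\lambda H_z(t)^k,\qquad k\ge1.\tag{2}$$

To see this, let $I(t)$ and $R(t)$ be the counts at time $t$. Put $F(t)=\mathbb E[s^{I(t)}z^{R(t)};D>t]$ and $\Phi(t)=\exp\int_0^t(c-\lambda F)$. Conditioning on the first infectious period gives $F\Phi=sS+z\,\Phi*dL$. Hence $\Phi'=c\Phi-\lambda z\,\Phi*dL-\lambda sS$, and so $\Phi=W_z(1-sH_z)$. Detection occurs at rate $\delta I(t)$, so
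$$\mathbb E[s^Iz^R;D\le t]=\delta s\,\partial_s\int_0^tF=\frac\delta\lambda\,\frac{sH_z(t)}{1-sH_z(t)},$$
which is (2).

Let $\pi(z)=\mathbb E[z^{R(\infty)};D=\infty]$ and $\eta(z)=c-\lambda\pi(z)$. The case $s=0$ shows that $W_z'/W_z$ decreases to $\eta(z)\ge\delta$. The branching property and dominated convergence give
$$\pi(z)=z\beta(\eta(z)),\qquad q(z):=H_z(\infty)=\lambda\psi(\eta(z)).\tag{3}$$
Thus $q(1)<1$ and
$$\mathbb E[z^R;\,I=k\mid D<\infty]=\frac{1-q(1)}{q(1)}\,q(z)^k.\tag{4}$$
Compare $k=1$ with $k=2$ in (2) and (4). It follows that two models are time-equivalent exactly when they have the same $H_1$, and count-equivalent exactly when they have the same $q$.

## 3 Observing the time of the first detection

In this section we prove the following.

**Theorem 1.** *Suppose that $L$ has a continuous density $f$ on $[0,\infty)$ and that, for some $\nu\in(0,\delta)$, the function $f(t)(1+t)^2e^{\nu t}$ is bounded away from $0$ and $\infty$. Then for every $\tilde\delta<\delta$ close enough to $\delta$ there is a time-equivalent model with detection rate $\tilde\delta$. Its reproduction number is strictly increasing in $\tilde\delta$.*

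Such models are dense, since any continuous density of compact support may be mixed with a small multiple of $(1+t)^{-2}e^{-\nu t}$.

**Remark.** By [4, Proposition 1 and Corollary 7], given $I=k$ and $D=t$, the $k-1$ coalescence depths of consecutive infectives are independent with distribution function $H_1(\cdot)/H_1(t)$ on $[0,t]$. Time-equivalent models therefore also give the same law to the dated genealogy of the infectives.

### 3.1 Powers of a scale function

Write $W=W_1$, $H=H_1$, $\eta=\eta(1)$ and $Z(t)=1+\delta\int_0^tW$. Integrating (1) gives $\lambda W*S=W-Z$. Therefore
$$v:=\frac{Z'}{Z}=\frac{\delta}{1-H},\tag{5}$$
and $v$ increases from $\delta$ to $\eta$. In particular, $Z(t)e^{-\eta t}$ decreases to a limit $A<1$. With $\chi(y)=y-c+\lambda\beta(y)$ we have
$$\hat W=1/\chi,\qquad \hat Z=(1-\lambda\psi)/\chi.\tag{6}$$
Since $H(t)\sim\lambda t$ as $t\to0$, equation (5) shows that $\tilde\theta$ is time-equivalent to $\theta$ if and only if
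$$\tilde\lambda=\lambda\quad\text{and}\quad\tilde Z=Z^\kappa,\qquad\text{where }\kappa=\tilde\delta/\delta .$$

We must decide whether $Z^\kappa$ belongs to a model. Suppose $L$ has a bounded continuous density. For $\kappa=1+b>0$ put
$$\tilde c=\lambda+\kappa\delta,\qquad \tilde W=Z^bW=\frac{(Z^\kappa)'}{\kappa\delta},\qquad Y_\kappa(t)=Z(t)^\kappa-A^\kappa e^{\kappa\eta t}\ge0.$$
Then $\tilde W$ is $C^2$, with $\tilde W(0)=1$ and $\tilde W'(0)=\tilde c$. After differentiation, the equation
$$\tilde W'=\tilde c\,\tilde W-\lambda\,\tilde W*\tilde f\tag{7}$$
is a Volterra equation of the second kind. It has a unique continuous solution $\tilde f$, which grows at most exponentially.

**Lemma 1.** *Suppose that $\tilde f\ge0$, that its Laplace transform converges on $(0,\infty)$, and that $Y_\kappa$ is integrable. Then $\tilde f$ is a probability density, the model $(\lambda,\kappa\delta,\tilde f)$ is time-equivalent to $\theta$, and*
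$$\tilde R_0=1-\frac{\delta A^\kappa}{\eta}+\kappa\delta\int_0^\infty Y_\kappa(t)\,dt.\tag{8}$$
*The right side of (8) is strictly increasing in $\kappa$ wherever it is finite.*

*Proof.* Let $\tilde\beta$ be the transform of $\tilde f$, and put $\tilde\chi(y)=y-\tilde c+\lambda\tilde\beta(y)$. The transform of $Z^\kappa$ continues to $\operatorname{Re}y>0$ as $G(y)=A^\kappa/(y-\kappa\eta)+\hat Y_\kappa(y)$. By (7) and analytic continuation, $\tilde\chi(y)(yG(y)-1)=\kappa\delta$ there. Letting $y\downarrow0$ gives $\tilde\beta(0+)=1$.

So we have a model, and (7) shows that $\tilde Z=Z^\kappa$. By (6), $\tilde\chi G=1-\lambda\tilde\psi$, and letting $y\downarrow0$ gives (8). Finally, $Y_\kappa$ increases with $\kappa$ because $Z(t)\ge\max(1,Ae^{\eta t})$, while $A^\kappa$ decreases. ∎

### 3.2 Proof of Theorem 1

Let $w(t)=(1+t)^{-2}e^{-\nu t}$ and $\|g\|=\sup|g|/w$. Then $\|g_1*g_2\|\le8\|g_1\|\|g_2\|$. Put $f_\eta(t)=\int_0^\infty e^{-\eta a}f(t+a)\,da$. The functions $f$, $S$, $e^{-\eta t}$, $f_\eta$ and $f_\eta'=\eta f_\eta-f$ all have finite norm.

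Any zero of $\chi$ in $\operatorname{Re}y\ge0$ satisfies $|y-c|\le\lambda$. By Rouché's theorem this disc contains exactly one zero, namely $\eta$. With $A_1=1/\chi'(\eta)>0$, the function
$$\frac1{\chi(y)}-\frac{A_1}{y-\eta}-\frac{1-A_1}{y+1}$$
is analytic and $O(|y|^{-2})$ in $\operatorname{Re}y\ge0$. Inversion along the imaginary axis shows that $B=W-A_1e^{\eta t}$ is bounded. By (1),
$$B'=cB-\lambda B*f+\lambda A_1f_\eta,$$
so $B'$ and $B''$ are bounded too. From $Z=W-\lambda W*S$ and $Z'=\delta W$ we find that $A=\delta A_1/\eta$, that $Y_1$ is bounded, and that $Y_1'=\delta B$.

Taylor's formula now gives
$$e^{-b\eta t}\tilde W=A^b\left(1+e^{-\eta t}Y_1/A\right)^bW=A^b(W+bd),\qquad d=\frac\eta\delta Y_1+u,$$
where $u$, $u'$ and $u''$ are $O(e^{-\eta t})$, uniformly in $0<|b|\le1/2$. Since $\chi(y)/(y-\eta)=1-\lambda\hat f_\eta(y)$, equation (6) gives $\chi\hat Y_1=1-A+\lambda(A\hat f_\eta-\psi)$. Therefore $\chi\hat d=d(0)+\hat g$, where
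$$g=\frac{\lambda\eta}{\delta}(Af_\eta-S)+u'-cu+\lambda u*f,\qquad \|g\|+\|g'\|\le C .$$

At $t=0$ we have $A^b(1+bd(0))=1$. So, for large $y$,
$$\tilde\chi(y+b\eta)=\frac{\chi(y)}{1+bA^b\hat g(y)}=\chi(y)(1+\hat k(y)),\qquad k=\sum_{j\ge1}(-bA^bg)^{*j}.$$
For small $b$ the series converges and $\|k\|=O(|b|)$. Differentiating $k=-bA^b(g+g*k)$ gives $\|k'\|=O(|b|)$. Inverting the transforms, we obtain
$$\lambda e^{-b\eta t}\tilde f=\lambda f+k'-ck+\lambda k*f=\lambda f+O(|b|)\,w .$$
Hence $\tilde f$ is positive and integrable for small $b<0$. Also $Y_\kappa=O(e^{b\eta t})$, because $Y_1$ is bounded. Lemma 1 completes the proof. ∎

## 4 Observing the number of recovered individuals

The counts do not depend on the unit of time, so at best they determine $\delta/\lambda$ and the law of $\lambda L$.

**Theorem 2.**

*(a) If $m\ge1$, every model count-equivalent to $\theta$ has the same $\delta/\lambda$ and the same law of $\lambda L$.*

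*(b) For every $m$, the law of $(I,R,D)$ given $D<\infty$ determines $\theta$.*

In (a) no condition is imposed on the competing model. Whenever we consider the counts alone, we take $\lambda=1$.

### 4.1 The threshold

By (3), $\pi(cz)/c$ is the generating function of the total progeny $\tau$ of a Galton–Watson tree. Its offspring generating function is $x\mapsto\beta(c(1-x))$, with mean $m$. Thus $\pi(c)=c$ if $m\le1$, and $\pi(c)<c$ otherwise. Moreover,
$$q(z)=\int_0^\infty S(a)e^{(\pi(z)-c)a}\,da$$
is an identity of power series with nonnegative coefficients. It holds for all $z\ge0$ if infinite values are allowed.

Substituting $\beta(y)=1-y\psi(y)$ in (3) gives
$$\eta(z)\,(1-zq(z))=c-z.\tag{9}$$
If $m>1$, then $\eta(c)>0$, and so $cq(c)=1$. If $m\le1$, then $q(c)=\mathbb EL$. In both cases
$$c\,q(c)=\min(m,1).\tag{10}$$

*Proof of (a).* Let $\tilde q=q$ and $m\ge1$. If $\tilde c>c$, then $\tilde c\,q(\tilde c)>1$, contradicting (10) for $\tilde\theta$.

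Suppose $\tilde c<c$. By (9),
$$\tilde\pi(z)=\tilde c+\frac{z-\tilde c}{1-zq(z)} .$$
The right side is analytic in $|z|<c$ and tends to $+\infty$ as $z\uparrow c$. The integral formula for $\tilde q$ then gives $\tilde q(z)\to\infty$, whereas $q(c)=1/c$.

Hence $\tilde c=c$, and (9) gives $\tilde\eta=\eta$. By (3), $\tilde\psi=\psi$ on an interval, so $\tilde S=S$. ∎

We record two identities for later use. Put $h=\beta/(1-c\psi)$. By (9), $h(\eta(z))=1/(1-zq(z))$. For any second model, let $\Delta=\tilde c-c$ and
$$y_\Delta(z)=\frac{\tilde c-z}{1-zq(z)}=\eta(z)+\Delta h(\eta(z)).\tag{11}$$
Then $x=\tilde c-y_\Delta(z)$ satisfies
$$x-z\tilde\beta(\tilde c-x)=z\,y_\Delta(z)\left(\tilde\psi(y_\Delta(z))-q(z)\right).\tag{12}$$
Near $z=0$, the only small solution of $x=z\tilde\beta(\tilde c-x)$ is $\tilde\pi(z)$. Together with (9), this shows that $\tilde q=q$ if and only if $\tilde\psi\circ y_\Delta=q$ near $0$.

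### 4.2 Counts and time together

*Proof of (b).* By (2), the law of $(I,R,D)$ determines $H_z(t)$. Now $H_0(t)=\int_0^tg$, where $g(a)=\lambda e^{-ca}S(a)$. So $g$ and $\lambda=g(0)$ are determined. Put
$$\phi(t)=\lambda\,\mathbb E[e^{-cL};L\le t]=\lambda-g(t)-cH_0(t).$$
By (1), $e^{-ct}W_z(t)=1-z\int_0^t\phi+O(z^2)$. Hence
$$\partial_zH_z(t)\big|_{z=0}=\int_0^tg(a)\int_{t-a}^t\phi(u)\,du\,da .$$
For given $g$ and $t>0$, the right side is strictly decreasing in $c$. This determines $c$, and then $\delta$ and $S$. ∎

## 5 The number of outbreaks needed

Suppose that $(I,R)$ is recorded in $n$ independent detected outbreaks. For a parameter $T$ and a set $U$ of models, let
$$\mathcal E_n(U)=\inf_{T_n}\ \sup_{\tilde\theta\in U}\ \mathbb E_{\tilde\theta}|T_n-T(\tilde\theta)|,$$
where the infimum is over all estimators. We say that $T$ has *exponent* $\gamma$ at $\theta$ if, for each $\varepsilon>0$:

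- for every neighbourhood $U$ of $\theta$, $\mathcal E_n(U)\ge n^{-\gamma-\varepsilon}$ for all large $n$;
- for some neighbourhood $U$ of $\theta$, $\mathcal E_n(U)\le n^{-\gamma+\varepsilon}$ for all large $n$.

Take $\lambda=1$ and suppose $m>1$. Define
$$z_*=\max_{0\le x\le c}\frac{x}{\beta(c-x)},\qquad K_\rho=\{\eta(z):|z|\le\rho\},\qquad K=K_{\sqrt{z_*}} .$$
We shall see that $K$ is a compact subset of $\operatorname{Re}y>0$. Let $\omega(y)$ be the probability that planar Brownian motion started at $y$ hits $K$ before the imaginary axis.

Let $y_0=\eta(c)$, which is the positive root of $c\psi(y)=1$. If $R_0>1$, let $y_1<y_0$ be the positive root of $\psi(y)=1$. Then $y_1$ is the growth rate divided by $\lambda$. It is also the probability of a major outbreak without intervention.

**Theorem 3.**

*(a) If $m>1$, then $\delta/\lambda$ has exponent $\omega(y_0)/2$. This equals $1/2$ if and only if $c^2\le z_*$.*

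*(b) If $R_0>1$, the probability of a major outbreak has exponent $\omega(y_1)/2$.*

*(c) If $m\le1$, then $\delta/\lambda$ has exponent $0$.*

### 5.1 Preliminaries

Let $m>1$. The ratio $x/\beta(c-x)$ equals $c$ at $x=\pi(c)$ and at $x=c$. By strict convexity of $\beta$, it is larger in between. So $z_*>c$, and the maximum is attained in the interior.

By the coefficient asymptotics for simply generated trees [16, Theorem VI.6], $\pi$ has radius of convergence $z_*$, $\pi(z_*)<c$, and the coefficients satisfy $\pi_j\asymp j^{-3/2}z_*^{-j}$. Since $q_0>0$ and $q_j\ge\pi_j\int aS(a)e^{-ca}\,da$, we have
$$\sum_j\rho^{-2j}/q_j<\infty\qquad\text{for }\rho>\sqrt{z_*}.\tag{13}$$

By (3), $\eta$ is injective on $|z|<z_*$. So for $\rho<z_*$ the set $K_\rho$ is a closed Jordan region in $\operatorname{Re}y>0$ with analytic boundary, symmetric about the real axis. Also, $y_0\in K$ exactly when $c^2\le z_*$.

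Outside $K$, the function $\omega$ has no critical points, as a conformal map onto an annulus shows. By symmetry it increases along the real segment from $0$ to $K$. Thus $\omega(y_1)\le\omega(y_0)$.

The only pole of $h$ in $\operatorname{Re}y>0$ is $y_0$. Indeed, at a pole the point $1-y/c=\beta(y)$ is a fixed point of the offspring generating function in the open unit disc. By Schwarz's lemma there is at most one such point.

Finally, let $\rho<\rho'<z_*$ and $|z|\le\rho$. The power series of $\beta(c-x)$ has nonnegative coefficients, and differentiating (3) gives $\rho'|\beta'(\eta(\rho'))|<1$. Hence $x\mapsto z\beta(c-x)$ is a contraction of the disc $|x|\le\pi(\rho')$ into its interior. This persists uniformly for $\tilde\theta$ near $\theta$, and iteration from $0$ shows that the fixed point is $\tilde\pi(z)$. Therefore
$$|\tilde\pi(z)-x|\le C\,|x-z\tilde\beta(\tilde c-x)|\qquad\text{for }|z|\le\rho,\ |x|\le\pi(\rho').\tag{14}$$
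In particular, $\eta$ and $q$ depend continuously on the model, uniformly on $|z|\le\rho$. The numbers $z_*$, $y_0$ and $y_1$ are also continuous, and $m>1$ and $R_0>1$ are open conditions.

### 5.2 The upper bounds

In this subsection the centre of $U$ is called $\theta^\circ$, its quantities are marked with $\circ$, and $\omega$ refers to $\theta^\circ$. The true model is $\theta\in U$. Fix $\rho\in(1,\sqrt{z_*^\circ})$, with $\rho>c^\circ$ if $c^\circ<\sqrt{z_*^\circ}$. For power series put $\|a\|=\sum|a_j|\rho^j$.

**Estimating $q$.** Let $a_j=\mathbb P(I=1,R=j\mid D<\infty)$. By (4), $q(z)=a(z)(1-a(1))/a(1)$. On a small $U$, the number $a(1)$ is bounded below, and $a_j\le C\rho_1^{-j}$ for some $\rho_1>\rho^2$. The empirical frequencies therefore estimate $a$ with mean error in norm at most
$$\sum_j\rho^j\sqrt{a_j/n}\le Cn^{-1/2}.$$
Fix a countable family in $U$ whose series $a$ are dense among those of $U$. Choose $\tilde\theta$ in this family so that $\tilde a$ minimises the distance to the empirical frequencies, to within $n^{-1/2}$. Then $d=\|\tilde q-q\|$ has mean at most $Cn^{-1/2}$.

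By Jensen's inequality, it remains to show the following. For each small $\varepsilon$, we can choose $\rho$ and $U$ so that, for all $\theta,\tilde\theta\in U$,
$$|\Delta|\le Cd^{\,\omega(y_0^\circ)-\varepsilon},\qquad|\tilde y_1-y_1|\le Cd^{\,\omega(y_1^\circ)-\varepsilon}.\tag{15}$$
Statements about $y_1$ are needed only when $R_0^\circ>1$. Both $d$ and $\Delta$ are small when $U$ is small.

**A function that is small on most of $K^\circ$.** By (9), the only zero of $1-zq^\circ(z)$ in $|z|<z_*^\circ$ is $c^\circ$. So (9) and (11) give $\tilde\eta=y_\Delta+O(d)$ on $|z|=\rho$. There are two cases.

If $\rho>c^\circ$, then $cq(c)=\tilde c\,\tilde q(\tilde c)=1$ gives $\Delta=O(d)$, which proves the first part of (15). By the maximum principle, $\tilde\eta-\eta=O(d)$ on $|z|\le\rho$. In this case put $\Psi=\tilde\psi-\psi$.

If $\rho<c^\circ$, then $\tilde\eta=y_\Delta+O(d)$ holds on the whole disc. In this case put
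$$\Psi(y)=\tilde\psi(y+\Delta h(y))-\psi(y).$$

In both cases $\Psi(\eta(z))=O(d)$ for $|z|\le\rho$. For a fixed small $s>0$ and small enough $U$, Rouché's theorem shows that these points $\eta(z)$ cover $K^\circ_{\rho-s}$.

**Continuation.** For small $U$, the function $\Psi$ is analytic and uniformly bounded on the closure of
$$\Omega_s=\{\operatorname{Re}y>s,\ |y|<1/s,\ |y-y_0^\circ|>s\}.$$
Let $\omega_s(y)$ be the probability of hitting $K^\circ_{\rho-s}$ before leaving $\Omega_s$. Since $\log|\Psi|$ is subharmonic,
$$|\Psi(y)|\le Cd^{\,\omega_s(y)} .$$
Brownian motion avoids points, and it enters the interior of $K^\circ$ as soon as it hits $K^\circ$. Hence $\omega_s\uparrow\omega$ as $s\downarrow0$ and $\rho\uparrow\sqrt{z_*^\circ}$. By Dini's theorem the convergence is locally uniform away from $y_0^\circ$.

Choose a small circle $\Gamma$ around $y_0^\circ$ on which $\omega>\omega(y_0^\circ)-\varepsilon$, and a small closed disc around $y_1^\circ$ on which $\omega>\omega(y_1^\circ)-\varepsilon$. Next choose $\rho$ and $s$ so that $\omega_s$ satisfies the same bounds. Choose $U$ last.

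**Recovering $\Delta$ as a residue.** In the case $\rho<c^\circ$ we have, on $\Gamma$,
$$\Psi=\tilde\psi-\psi+\Delta h\tilde\psi'+O(\Delta^2).$$
The integral of $\tilde\psi-\psi$ around $\Gamma$ vanishes. The residue of $h\tilde\psi'$ at $y_0$ tends to $-\beta^\circ(y_0^\circ)/c^\circ\ne0$ as $U$ shrinks. Hence $|\Delta|\le C\max_\Gamma|\Psi|$, which gives the first part of (15).

In both cases $|\tilde\psi(y_1)-1|\le|\Psi(y_1)|+C|\Delta|$. Since $\tilde\psi'$ is bounded away from zero near $y_1^\circ$, and $\omega(y_1^\circ)\le\omega(y_0^\circ)$, the second part of (15) follows. ∎

### 5.3 Two lemmas for the lower bounds

**Lemma 2.** *Let $m>1$ and $\sqrt{z_*}<\rho<z_*$. Suppose that $\theta$ and $\tilde\theta=\tilde\theta_n$ lie in $U$, and that $\tilde q-q=O(n^{-1/2})$ uniformly on $|z|\le\rho$. Then $\mathcal E_n(U)\ge|T(\tilde\theta)-T(\theta)|/C$ for large $n$.*

*Proof.* Put $G(x)=x/(1-x)$. By (4), $(I,R)$ is distributed as the length and sum of a random word $(j_1,\dots,j_k)$ that has probability $q_{j_1}\cdots q_{j_k}/G(q(1))$. By Cauchy's estimate and (13),
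$$J:=\sum_j\left(\sqrt{\tilde q_j}-\sqrt{q_j}\right)^2\le\sum_j\frac{(\tilde q_j-q_j)^2}{q_j}=O(1/n).$$
The Hellinger affinity of the two laws on words is
$$\frac{G\big((q(1)+\tilde q(1)-J)/2\big)}{\sqrt{G(q(1))\,G(\tilde q(1))}}=1-O(1/n),$$
because $\log G$ is smooth near $q(1)$. The affinity of $n$ observations therefore stays bounded away from zero. Le Cam's two-point inequality [17, Ch. 2] gives the claim. ∎

The next lemma is of a classical type; compare [13].

**Lemma 3.** *Let $\mathcal K$ be a closed Jordan region with analytic boundary in an open half-plane $\Pi$, and let $\mathcal K'$ be a compact subset of its interior. Let $\omega_\Pi$ be the probability of hitting $\mathcal K$ before leaving $\Pi$, and let $0<\alpha<1$. Suppose $g$ is analytic with $|g|\le1$ on $\{\omega_\Pi>\alpha\}$. Then for each $M\ge1$ there is an analytic function $g_M$ on $\Pi$ with*
$$|g_M|\le CM^\alpha\ \text{ on }\Pi,\qquad|g_M-g|\le CM^{\alpha-1}\ \text{ on }\mathcal K',$$
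*where $C$ does not depend on $g$ or $M$.*

*Proof.* Let $\zeta$ map $\Pi\setminus\mathcal K$ conformally onto an annulus $1<|\zeta|<\Lambda$, with $\partial\mathcal K$ going to the unit circle. The map extends analytically across $\partial\mathcal K$, and $\omega_\Pi=1-\log|\zeta|/\log\Lambda$.

On $1<|\zeta|<\Lambda^{1-\alpha}$ write $g=\sum a_j\zeta^j$. Then $|a_j|\le\min(1,\Lambda^{-(1-\alpha)j})$. Choose $N$ with $\Lambda^N\le M<\Lambda^{N+1}$, and put $P=\sum_{j>N}a_j\zeta^j$. On $\partial\mathcal K$ we have $|P|\le CM^{\alpha-1}$.

Let $P_+$ and $P_-$ be the Cauchy integral of $P$ over $\partial\mathcal K$, evaluated inside and outside $\mathcal K$. Both extend across the boundary, where $P_+-P_-=P$. Define
$$g_M=g-P_+\ \text{ inside }\mathcal K,\qquad g_M=\sum_{j\le N}a_j\zeta^j-P_-\ \text{ outside }\mathcal K .$$
The two definitions agree near $\partial\mathcal K$. The first gives the bound on $\mathcal K'$. The second gives $|g_M|\le CM^\alpha$ where $|\zeta|\ge\sqrt\Lambda$, and the maximum principle extends this bound to $\Pi$. ∎

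### 5.4 The lower bounds

Let $U$ be an open neighbourhood of $\theta$. Write $y_T=y_0$ in case (a) and $y_T=y_1$ in case (b).

**Preparation.** Suppose first that $y_T\notin K$, and take any $\alpha\in(\omega(y_T),1)$. We use Lemma 3 with $\Pi=\{\operatorname{Re}y>-2\nu\}$ and $\mathcal K=K_{\rho_2}$. Choose $\nu\in(0,1/4)$ and $\rho_2>\sqrt{z_*}$ so that $\omega_\Pi<\alpha$ at $y_T$ and on $\operatorname{Re}y\le0$.

Now mix the law of $L$ with a small amount of the exponential law of rate $\nu$. By the continuity in Section 5.1, the new model lies in $U$ and has the same properties, after decreasing $\rho_2$ slightly. We may thus assume that
$$\mathbb P(L\in dt)\ge C^{-1}e^{-\nu t}\,dt.\tag{16}$$
The set $\mathcal G=\{\omega_\Pi>\alpha\}$ has compact closure in $\{\operatorname{Re}y>0\}\setminus\{y_T\}$.

Fix $\sqrt{z_*}<\rho<\rho_1<\rho_2$ and take $\mathcal K'=K_{\rho_1}$. Let $M=\sqrt n$ and $t_n=\epsilon M^{-\alpha}$, where $\epsilon>0$ is a small constant. The functions $g$ below are real on the real axis. By symmetrising, we take $g_M$ to be real there too.

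**Case (a).** Put $\Delta=t_n$. Since $h$ is analytic near $\overline{\mathcal G}$, for $y\in\mathcal G$ the equation $u+\Delta h(u)=y$ has an analytic solution $u(y)=y+O(\Delta)$. Define
$$g(y)=(y+1)^3\,\frac{\psi(u(y))-\psi(y)}{\Delta},\qquad \hat\varphi(y)=\frac{g_M(y)}{(y+1)^3}.$$
The function $g$ is bounded on $\mathcal G$, uniformly in $n$.

**Case (b).** Put $\Delta=0$, and define
$$g(y)=\frac1{y-y_1},\qquad\hat\varphi(y)=\frac{1-(y-y_1)g_M(y)}{(y+1)^4}.$$

**The competing model.** In both cases $|\hat\varphi(y)|\le CM^\alpha|y+1|^{-3}$ on $\Pi$. Inversion along $\operatorname{Re}y=-\nu$ shows that $\hat\varphi$ is the transform of a real $C^1$ function $\varphi$ with
$$\varphi(0)=0,\qquad|\varphi(t)|+|\varphi'(t)|\le CM^\alpha e^{-\nu t}.$$
Set $\tilde c=c+\Delta$ and $\tilde S=S+t_n\varphi$. By (16), this defines a model when $\epsilon$ is small. Since $|\tilde S-S|\le C\epsilon$, we can also ensure that it lies in $U$ and satisfies (14).

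For $|z|\le\rho$ and large $n$, the point $y_\Delta(z)$ lies in $K_{\rho_1}$. Lemma 3 therefore gives, in both cases,
$$\tilde\psi(y_\Delta(z))-q(z)=O(t_nM^{\alpha-1})=O(n^{-1/2}).$$
By (12) and (14), $\tilde\eta=y_\Delta+O(n^{-1/2})$. Hence $\tilde q-q=O(n^{-1/2})$ on $|z|\le\rho$.

In case (a) the detection rate has changed by $t_n$. In case (b) we have $\tilde\psi(y_1)=1+t_n(1+y_1)^{-4}$, so $\tilde y_1-y_1\ge t_n/C$. Lemma 2 gives $\mathcal E_n(U)\ge n^{-\alpha/2}/C$. Since $\alpha>\omega(y_T)$ was arbitrary, this is the required bound.

**The case $y_T\in K$.** Arrange (16) as before and take $t_n=n^{-1/2}$. In case (a) use $\Delta=t_n$ and $\varphi=0$. In case (b) use $\Delta=0$ and $\hat\varphi(y)=(y+1)^{-4}$. Then (14), with $x=\pi(z)$, gives $\tilde q-q=O(n^{-1/2})$. Lemma 2 gives $\mathcal E_n(U)\ge n^{-1/2}/C$.

**Part (c).** Let $m\le1$. With probability $\varepsilon$, replace $L$ by $\varepsilon^{-2}$. The new models lie above the threshold and tend to $\theta$ as $\varepsilon\to0$.

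The original model has $\beta(y)>1-y/c$ for all $y>0$. It follows that the new models have $y_0\to0$ and $z_*\le c/(1-\varepsilon)$. Since $|\pi(z)|\le|z|$ for $|z|\le c$, their sets $K$ lie in the disc $|y-c|\le\sqrt{z_*}$. As $c>1$, this disc stays away from the imaginary axis. Hence $\omega(y_0)\to0$.

So every neighbourhood of $\theta$ contains models with arbitrarily small exponent. The upper bound for exponent $0$ is trivial. This proves Theorem 3. ∎

## 6 A special case: exponential infectious periods

For Markovian models the ambiguity can be made explicit.

**Theorem 4.** *Let $L$ be exponential with rate $\mu$.*

*(a) If $m\le1$, every number in $[R_0,\infty)$ is the reproduction number of a model time-equivalent to $\theta$.*

*(b) If $m<1$, then up to the unit of time there is exactly one count-equivalent model for each value*
$$\frac{\tilde\delta}{\tilde\lambda}\in\left[\frac\delta\lambda,\ \frac\delta\lambda+\frac{(1-m)^2}{4R_0}\right],$$
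*and there are no others. Their reproduction numbers fill the interval $[R_0,\ 2R_0/(1+m)]$.*

### 6.1 Time-equivalent models

We use the notation of Section 3.1. By (6), $Z''=(c-\mu)Z'+\delta\mu Z$. Choose the unit of time so that $\eta=1$, and call the other characteristic root $-\xi$. Then $\xi=1+\mu-c\ge1$ and $0<A<1$, and
$$Z=Ae^t+(1-A)e^{-\xi t},\qquad v'=(1-v)(v+\xi),\qquad 0<v<1.$$
We verify the hypotheses of Lemma 1 for $0\le b<\xi$.

**Positivity.** We use a monotone-kernel argument of a kind familiar for Volterra equations [14]. Since $\tilde W=Z^\kappa v/\delta$,
$$p:=\frac{\tilde W'}{\tilde W}=1-\xi+\frac\xi v+bv,\qquad p'=-\frac{v'(\xi-bv^2)}{v^2}<0 .$$
Put $N=-p'\tilde W/\lambda>0$. Equation (7) reads $\lambda\tilde W*\tilde f=(\tilde c-p)\tilde W$. Differentiating it gives
$$\tilde f(t)+\int_0^t\big(p(t-a)-p(t)\big)\tilde W(t-a)\tilde f(a)\,da=N(t).$$
Thus $x=\tilde f/N$ solves
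$$x(t)+\int_0^tk(t,a)N(a)x(a)\,da=1,\tag{17}$$
where, with $v=v(t)$ and $u=v(t-a)\le v$,
$$k(t,a)=\lambda\,\frac{v-u}{v'}\left(\frac{Z(t-a)}{Z(t)}\right)^{\kappa}\frac{\xi-bvu}{\xi-bv^2}\ \ge0 .$$

We claim that $k$ is nonincreasing in $t$. Without its last factor, $k$ has logarithmic derivative $-b(v-u)$. For fixed $v$ define
$$Q(u)=\frac{vu\,[\,2(\xi-1)-(b-1)(v+u)\,]}{\xi-bvu}.$$
The differential equation satisfied by $v$ and $u$ gives $(vu)'/(\xi-bvu)=v+u-Q(u)$. Therefore
$$\partial_t\log k=b\,(Q(u)-Q(v)).$$
The derivative $Q'(u)$ has the sign of
$$2\xi(\xi-1)-(b-1)(\xi v+2\xi u-bvu^2).$$
The last bracket increases in both $u$ and $v$ on $[0,1]^2$, so it lies between $0$ and $3\xi-b$. If $b\le1$, it follows at once that $Q'\ge0$. If $1<b<\xi$, the same follows from $(b-1)(3\xi-b)\le2\xi(\xi-1)$. This proves the claim.

Now $x(0)=1$. Differentiating (17) gives $x'(t)\ge-k(t,t)N(t)x(t)$ up to the first zero of $x$. Hence there is no zero, and $\tilde f>0$.

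**Convergence.** We have
$$Y_\kappa(t)=A^\kappa e^{\kappa t}\left[\left(1+(A^{-1}-1)e^{-(1+\xi)t}\right)^\kappa-1\right].$$
The function $s\mapsto(1+s)^\kappa-1$ is convex and vanishes at $0$. Therefore
$$\frac{Y_\kappa'}{Y_\kappa}\le b-\xi<0,\qquad Y_\kappa(t)\ge\kappa A^b(1-A)e^{(b-\xi)t}.\tag{18}$$
So $Y_\kappa$ is decreasing and integrable.

The transform of $\kappa\delta\tilde W$ continues to $\operatorname{Re}y>0$ as $\kappa A^\kappa/(y-\kappa)+\widehat{Y_\kappa'}(y)$. It is negative on $(0,\kappa)$, has a pole at $\kappa$, and is positive on $(\kappa,\infty)$. Hence $\tilde\chi$ is analytic at every positive real point. By Landau's theorem, the transform of $\tilde f$ converges on $(0,\infty)$.

Lemma 1 now applies. By (8) and (18), $\tilde R_0$ is continuous in $b\in[0,\xi)$, equals $R_0$ at $b=0$, and tends to infinity as $b\uparrow\xi$. This proves (a). ∎

### 6.2 Count-equivalent models

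Take $\lambda=1$, so that $c<\mu$. Equation (3) gives
$$q(z)=\frac{2}{\mu+c+\sqrt{(\mu+c)^2-4\mu z}} .$$
Equation (11) becomes $y_\Delta=G_\Delta\circ q$, where
$$G_\Delta(x)=\frac1x-\mu+\frac{\Delta\mu x}{1-cx}.$$
By Section 4.1, $\tilde\theta$ is count-equivalent to $\theta$ exactly when $\tilde\psi(G_\Delta(x))=x$ near $x=q(0)=1/(\mu+c)$. There is at most one such model for each $\Delta$.

If $\Delta>(\mu-c)^2/(4\mu)$, then $\tilde c$ exceeds the radius of convergence of $q$. This contradicts (10).

If $\Delta<0$, then $G_\Delta$ maps $(0,1/c)$ onto $\mathbb R$ with strictly negative derivative. So $\tilde\psi$ would continue analytically along all of $\mathbb R$, with values in $(0,1/c)$. By Landau's theorem its defining integral would converge everywhere. But that integral tends to infinity as $y\to-\infty$.

Now let $0<\Delta\le(\mu-c)^2/(4\mu)$, and put $\alpha=\Delta\mu/c^2$. Let $X$ have the Marchenko–Pastur (free Poisson) law with rate $\alpha$ and jump size $c$ [18, Lecture 12]. This law is carried by $[0,c(1+\sqrt\alpha)^2)$. For $s>c(1+\sqrt\alpha)^2$, its transform $g=\mathbb E(s-X)^{-1}$ satisfies
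$$s=\frac1g+\frac{\alpha c}{1-cg}.$$
Let $\tilde L$ be exponential with the random rate
$$\mu+\alpha c-X>\mu-c-2\sqrt{\Delta\mu}\ge0 .$$
Taking $s=y+\mu+\alpha c$ gives $G_\Delta(\tilde\psi(y))=y$ for all $y>0$. Since $G_\Delta>c$ on $(0,q(0)]$, the range of $\tilde\psi$ contains a neighbourhood of $q(0)$. So this model is count-equivalent to $\theta$.

Finally, $\tilde c\,q(\tilde c)\le(\mu+c)/(2\mu)<1$. By (10), $\tilde R_0=q(\tilde c)$, and this increases from $1/\mu$ to $2/(\mu+c)$. This proves (b). ∎

## 7 Possible applications

### 7.1 Deciding whether a pathogen can persist

Let $L$ be exponential with mean $1$, and let $\lambda=0.5$ and $\delta=0.45$. Then $R_0=0.5$, and every outbreak dies out by itself. Solving (7) with $\kappa=2$ gives
$$\tilde\delta=0.9,\qquad\tilde\psi(y)=\frac{y+1}{y^2+1.55y+0.1}.$$
This infectious period is a mixture of two exponentials. The new model has $\tilde R_0=5$, and without intervention about 59% of its introductions cause a major outbreak.

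The two models give the same joint law to the detection time, the number of infectives and their genealogy. By Theorem 2(a), serology does separate them.

### 7.2 Serology in culled herds

For exponential $L$ with $m>1$ and $\lambda=1$, we have $z_*=(\mu+c)^2/(4\mu)$. So $\delta/\lambda$ has exponent $1/2$ exactly when $R_0\ge4m^2/(1+m)^2$.

As an example, take $\lambda=1$ and $\mu=\delta=1/2$, so that $R_0=2$. Then $z_*=2$, $\pi(z)=1-\sqrt{1-z/2}$ and $y_1=1/2$. The set $K$ lies in the disc with centre $c=1.5$ and radius $a=0.46$. With $s=\sqrt{c^2-a^2}$, comparison with this disc gives
$$\omega(y_1)\le\frac{\log\big((s+y_1)/(s-y_1)\big)}{\log\big((c+s)/a\big)}<0.4 .$$
If the shape of the infectious period is unspecified, the probability of a major outbreak therefore cannot be estimated locally uniformly even at rate $n^{-1/5}$.

### 7.3 The total number infected

Section 5.1 of the arXiv version of [1] remarks that $I+R$ is geometric with parameter $\delta/(\lambda+\delta)$. This needs a correction for outbreaks that end before detection. For $\lambda=1$, equations (2) and (9) give $\mathbb E[z^{I+R};D<\infty]=\delta(z-\pi(z))/(c-z)$. Hence, in general units,
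$$\mathbb P(I+R=k,\ D<\infty)=\frac\delta\lambda\left(\frac{\lambda}{\lambda+\delta}\right)^k\mathbb P(\tau>k),$$
with $\tau$ as in Section 4.1. The last factor is strictly decreasing in $k$, and it has a positive limit exactly when $m>1$. This gives an interpretation of the threshold: above it, $\delta/\lambda$ can be read from the tail of the total count.

## 8 Limitations and questions

All results concern the branching approximation with constant rates and exact observations. The examples use the freedom to change the shape of the infectious period. They do not contradict identifiability within a prescribed parametric family.

We have not classified all equivalent models. Theorem 1 covers a dense class, and Theorem 4 covers exponential infectious periods with $m\le1$ or $m<1$. We do not determine the time-equivalence class of a supercritical Markovian model, or which non-exponential models with $m<1$ are determined by the counts.

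Theorem 3 gives exponents but not logarithmic factors, and its estimator uses the neighbourhood $U$. It would be useful to have one practical estimator that attains the exponent at every model. The lower bounds use infectious periods with slowly decaying exponential tails, so a known tail bound may permit better rates.
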